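# Most Influential Subset Selection on Gaussian Data: Limits, Trade-offs, and Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a prediction be moved by deleting $k$ training samples, and how much computation does it take to find them? We study this Most Influential Subset Selection (MISS) problem for least squares on $n$ Gaussian samples in dimension $d$. We allow any budget $(\log n)^3\le k=o(n)$ that is at most a fixed fraction of $n-d$. The answer is governed by the load $\mu=k\log(n/k)/(n-d+1)$. In natural units and at bounded load, one-pass influence heuristics find an effect of $\mu/(1+\mu)$, the adaptive greedy algorithm finds $\mu$, and the optimum is $\sinh\mu$. We give a polynomial-time algorithm that is asymptotically optimal whenever $k\ll(n-d)/\sqrt{\log(n/k)}$. We also determine the exact trade-off between performance and computation: the best effect obtainable in $R$ passes is $\sinh(\frac R2\log(1+\frac{2\mu}R))$. Above the same threshold on $k$, no noise-stable algorithm, and hence no low-degree polynomial algorithm, achieves any constant fraction of the optimum. For $k=\rho(n-d)$ the optimum is $(n/k)^{\rho/(1-\rho)+o(1)}$. Our algorithm attains the exponent $\log\frac1{1-\rho}$, and no stable algorithm exceeds it.

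## 1 Introduction

A conclusion that disappears when a few samples are deleted deserves scrutiny, and the responsible samples help to explain it (Broderick et al., 2020). MISS asks for the $k$ samples whose deletion changes a chosen quantity the most. In practice it is attacked by ranking samples according to their influence, either once or again after every deletion (Kuschnig et al., 2021).

Hu et al. (2024) showed that ranking once can fail in linear regression, and that re-ranking repairs one kind of failure when $k=2$. Their work leaves three questions open. How good is the adaptive greedy algorithm for general $k$? Is there a better algorithm? Is there, as they hypothesize, an unavoidable trade-off between performance and computation? Worst-case hardness (Moitra and Rohatgi, 2023) says little about these questions on typical data.

We study all three in the Gaussian linear model. Throughout,
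$$N=n-d+1,\qquad L=\log\frac nk,\qquad \rho=\frac kN,\qquad \mu=\rho L .$$
Effects are measured in units of $\hat\sigma$, which is $\sqrt{n-d}$ times the usual standard error of the target.

**Contributions.**

- We compute the asymptotic performance of the standard heuristics at bounded load. Their ratios to the optimum tend to zero as the load grows, even though the model is well specified and has no outliers.
- We give a polynomial-time algorithm, *aim-and-trim*, that finds a $1-o(1)$ fraction of the optimum whenever $k\ll N/\sqrt L$.
- We prove matching upper and lower bounds for algorithms that make $R$ passes. The impossibility result is unconditional.
- For $k\gg N/\sqrt L$ we determine the optimum on the logarithmic scale. We prove that stable algorithms cannot approximate it within any constant, and cannot improve on the exponent of aim-and-trim.

At fixed load $\mu$, the results are as follows.

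| Method | Limiting effect, in units of $\hat\sigma$ | Value at $\mu=3$ |
|---|---|---|
| One-pass influence heuristics | $\mu/(1+\mu)$ | $0.75$ |
| Adaptive greedy | $\mu$ | $3$ |
| Best algorithm with $R$ passes | $\sinh\big(\frac R2\log(1+\frac{2\mu}R)\big)$ | $3.94$ for $R=6$ |
| Aim-and-trim, and the optimum | $\sinh\mu$ | $10.02$ |

**Closest work.** Rubinstein and Hopkins (2025) approximate the optimum within $1+o(1)$ on light-tailed data when $d\ll n$ and $k$ is below $\min(n/\sqrt d,\,n^2/d^2)$, up to logarithms. Azar et al. (2025) bound its order of magnitude and conjecture a dimension-free limit. Corollary 4.3 disproves that conjecture.

## 2 Preliminaries

### 2.1 Problem statement

The rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The labels are $y=X\theta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. The target is $\phi(\theta)=x_{\rm test}^\top\theta$ for a fixed $x_{\rm test}\ne0$. Let $\hat\theta_{-S}$ be the least squares estimator computed without the samples in $S$, and let $\hat\theta=\hat\theta_{-\varnothing}$. Define
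$$A_{-S}=\phi(\hat\theta_{-S})-\phi(\hat\theta),\qquad {\rm OPT}=\max_{|S|\le k}A_{-S},$$
$$\hat\sigma=\|y-X\hat\theta\|\,\big(x_{\rm test}^\top(X^\top X)^{-1}x_{\rm test}\big)^{1/2}.$$

We let $n\to\infty$ and always assume, for a constant $\rho_0<1$, that
$$(\log n)^3\le k=o(n),\qquad \rho\le\rho_0 .$$
Asymptotic statements hold with probability tending to one (w.h.p.). Constants may depend on $\rho_0$.

### 2.2 Influence-based greedy heuristics

We use the terminology of Hu et al. (2024). *ZAMinfluence* deletes the $k$ samples with the largest first-order influence estimates. *LAGS* deletes the $k$ samples with the largest individual effects $A_{-\{i\}}$.

An *adaptive greedy algorithm* deletes one sample at a time and refits after each deletion. We require only that the deleted sample have an individual effect, in the current fit, at least that of the sample with the largest influence estimate. This covers selection by influence estimates, selection by exact effects, and the one-at-a-time screening method of Weiner et al. (2026).

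### 2.3 A two-dimensional description of the effect

Let $\mathcal E\subset\mathbb R^n$ be the orthogonal complement of $\{X\theta:\phi(\theta)=0\}$. It has dimension $N$ and contains the orthonormal vectors
$$p\propto X(X^\top X)^{-1}x_{\rm test},\qquad q\propto y-X\hat\theta .$$
Let $M$ be the orthogonal projection onto $\mathcal E$. Write $\mathbb R^S$ for the vectors supported on $S$. Let $M_S$ be the projection onto
$$\{v\in\mathcal E:v_i=0\text{ for all }i\in S\}=\mathcal E\ominus M\mathbb R^S .$$
Let $W_S$ be the $2\times2$ Gram matrix of $(M_Sp,M_Sq)$. We call $D(S)=-\frac12\log\det W_S$ the *depth* of $S$.

**Proposition 2.1.** For $|S|\le k$,
$$\frac{A_{-S}}{\hat\sigma}=\frac{(W_S)_{12}}{(W_S)_{11}}\le\sinh\Big(-\tfrac12\log\lambda_{\min}(W_S)\Big)\le\sinh D(S).$$

*Proof.* Reparametrize so that $\phi(\theta)=\theta_1$, and let $x$ be the first column of $X$. By the Frisch–Waugh–Lovell theorem, $\phi(\hat\theta_{-S})=\langle M_Sx,M_Sy\rangle/\|M_Sx\|^2$. Substituting $Mx=\|Mx\|p$ and $My=\hat\theta_1Mx+\hat\sigma\|Mx\|q$ gives the identity.

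Let $W_S$ have eigenvalues $1\ge\lambda_1\ge\lambda_2$ and top eigenvector $(c,s)$. Then
$$\frac{|(W_S)_{12}|}{(W_S)_{11}}=\frac{(\lambda_1-\lambda_2)|cs|}{\lambda_1c^2+\lambda_2s^2}\le\frac{\lambda_1-\lambda_2}{2\sqrt{\lambda_1\lambda_2}}=\sinh\Big(\tfrac12\log\frac{\lambda_1}{\lambda_2}\Big).$$
Both inequalities follow from $\lambda_1\le1$. ∎

When $\rho\to0$, no set of size $k$ has depth above $(1+o(1))\mu$ (Lemma A.1). Algorithms differ in how much of this depth they reach and in how well they convert it into effect.

## 3 Pitfalls of greedy heuristics, with or without adaptivity

We begin with the one-pass heuristics. The samples they select all push the fit in the same direction, so each deletion weakens the others.

**Theorem 3.1.** If $\mu=O(1)$, then ZAMinfluence and LAGS both return sets with
$$A_{-S}=(1+o(1))\,\hat\sigma\,\frac{\mu}{1+\mu}.$$

Refitting removes this cancellation.

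**Theorem 3.2.** If $\mu=O(1)$, then every adaptive greedy algorithm returns a set with $D(S)=(1+o(1))\mu$ and
$$A_{-S}=(1+o(1))\,\hat\sigma\mu .$$

The proofs are in Appendices A.2 and A.3. Adaptive greedy reaches the largest possible depth but falls short of the bound $\hat\sigma\sinh\mu$. The reason is that a deletion can also enlarge the standard error of the target, which amplifies all later deletions. The deletion with the best immediate effect leaves the standard error essentially unchanged.

> **Takeaway:** Adaptivity cures cancellation but does not exploit amplification.

## 4 Promises of aiming before trimming

### 4.1 An asymptotically optimal algorithm

We first choose a value for the target, and then delete the samples that disagree most with it.

**Aim-and-trim with parameter $D$.** Put $t=e^D$ and impose the constraint $\phi(\theta)=\phi(\hat\theta)+t\hat\sigma$. Repeat $k$ times: delete the sample whose removal most reduces the residual sum of squares of the constrained fit. Return the deleted set.

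The constrained residual after deleting $U$ is a fixed multiple of $M_Ub$, where
$$b=\frac{q-tp}{\sqrt{1+t^2}} .$$
So each step maximizes $(M_Ub)_i^2/(M_U)_{ii}$ over $i\notin U$ and makes a rank-one update of $M_U$. The total cost is $O(n^2(d+k))$ arithmetic operations. The next lemma converts a small constrained residual into a large effect.

**Lemma 4.1.** Let $D$ be deterministic with $D/\rho\to\infty$. Let $S$ be a function of $(M,b)$ with $|S|\le k$ and $\|M_Sb\|\le e^{-D}$ w.h.p. Then $A_{-S}\ge(1-\rho-o(1))\,\hat\sigma\sinh D$.

*Proof.* Let $a=(p+tq)/\sqrt{1+t^2}$. Given $(M,b)$, the vector $a$ is uniform on the unit sphere of $\mathcal E\ominus b$. Put $\lambda=\|M_Sb\|^2\le t^{-2}$. Then $\alpha:=\|M_Sa\|^2\ge1-(1+o(1))\rho$. Also $\omega:=\langle a,M_Sb\rangle$ has conditional mean zero and variance at most $\lambda/(N-1)$, so $t\omega=o(1)$.

Since $(p,q)=(a-tb,\ ta+b)/\sqrt{1+t^2}$, Proposition 2.1 gives
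$$\frac{A_{-S}}{\hat\sigma}=\frac{t(\alpha-\lambda)+(1-t^2)\omega}{\alpha+t^2\lambda-2t\omega}.$$
The denominator is at most $2+o(1)$. Because $D/\rho\to\infty$, we have $\rho t^{-2}=o(1-t^{-2})$ and $\rho=O(1-t^{-2})$. Hence the numerator is at least $(1-\rho-o(1))(t-t^{-1})$. ∎

We run the algorithm with $D_0=(L-5\log L)\log\frac1{1-\rho}$.

**Theorem 4.2.** Aim-and-trim returns a set with $A_{-S}\ge(1-\rho-o(1))\,\hat\sigma\sinh D_0$. If $k=o(N/\sqrt L)$, then
$${\rm OPT}=(1+o(1))\,\hat\sigma\sinh\mu\qquad\text{and}\qquad A_{-S}=(1-o(1))\,{\rm OPT}.$$

*Proof.* By Lemma A.2(a) and (c), after $j<k$ deletions some index satisfies
$$\frac{(M_Ub)_i^2}{(M_U)_{ii}}\ge\frac{2L-8\log L}{N-j}\,\|M_Ub\|^2 .$$
Therefore
$$\|M_Sb\|\le\exp\Big(-(L-4\log L)\sum_{j<k}\frac1{N-j}\Big)\le e^{-D_0},$$
and Lemma 4.1 gives the first claim.

Now suppose $\rho^2L\to0$. Both $D_0$ and the upper bound on depth in Lemma A.1 equal $\mu+O(\rho^2L+\rho\log L)$. This error is $o(\min(1,\mu))$, so it changes $\sinh\mu$ by a factor $1+o(1)$. Proposition 2.1 completes the proof. ∎

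Let $\sigma_0=\sigma\|\Sigma^{-1/2}x_{\rm test}\|$. Azar et al. (2025, after Theorem 3.6) conjecture that when $k/n\to\alpha$, the largest effect converges to an explicit limit that does not depend on the dimension. For Gaussian noise their limit is asymptotic to $\sigma_0\alpha\log(1/\alpha)$ as $\alpha\to0$.

**Corollary 4.3.** If $d/n\to\gamma\in[0,1)$, then
$${\rm OPT}=(1+o(1))\,\frac{\sigma_0}{1-\gamma}\,\frac kn\log\frac nk ,$$
and all the heuristics of Section 2.2 are asymptotically optimal. For each $\gamma\in(0,1)$, the conjecture fails for all sufficiently small $\alpha>0$.

*Proof.* Here $\mu\to0$. The ratio $\hat\sigma^2/\sigma_0^2$ is a $\chi^2_{N-1}$ variable divided by a $\chi^2_N$ variable, so it tends to $1$. Apply Theorems 3.1, 3.2 and 4.2. If the conjecture held along a sequence $\alpha_j\to0$, taking $n_j$ large enough would contradict the display. ∎

### 4.2 The exact trade-off between performance and computation

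**Definition 4.4.** An *$R$-pass algorithm* first receives $p$, $q$ and $\hat\sigma$ from the full fit. In each of $R-1$ further passes it chooses $o(N)$ vectors $v$, possibly at random and depending on earlier answers, and receives the products $Mv$. It then outputs a set of size at most $k$. Its other computation is unrestricted.

The hat matrix is $I-M+pp^\top$, so these queries are equivalent to products with the hat matrix. Querying the coordinate vectors of a set $U$ determines $M_Up$ and $M_Uq$. Thus, when $k=o(N)$, one pass can refit the model without any $k$ samples and recompute all residuals and influence estimates.

**Theorem 4.5.** Fix $R\ge1$ and suppose $\mu$ converges to a positive constant. Every $R$-pass algorithm satisfies
$$\frac{A_{-S}}{\hat\sigma}\le\sinh\Big(\frac R2\log\Big(1+\frac{2\mu}R\Big)\Big)+o(1).$$
A version of aim-and-trim that deletes in $R$ equal batches attains this bound.

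The proof is in Appendix B. For large $\mu$ and small $\varepsilon$, reaching a $1-\varepsilon$ fraction of the optimum takes about $\mu^2/\varepsilon$ passes. Three passes already give an effect of order $\mu^{3/2}$, which for large $\mu$ exceeds what adaptive greedy finds with $k$ refits.

> **Takeaway:** Every additional pass strictly improves the best achievable effect, and aim-and-trim achieves it for each fixed number of passes.

## 5 A computational barrier for larger budgets

We now examine $k\gg N/\sqrt L$. Write $\mathcal D=(X,y)$. A *$\delta$-perturbation* of $\mathcal D$ is $\mathcal D'=(1-\delta)\mathcal D+\sqrt{1-(1-\delta)^2}\,\tilde{\mathcal D}$, where $\tilde{\mathcal D}$ is an independent copy.

**Definition 5.1.** A possibly randomized algorithm $S(\cdot)$ with $|S|\le k$ is *stable* if, for some $\delta\in(0,1]$ with $\delta\rho kL\to\infty$,
$$\mathbb E\,|S(\mathcal D)\,\triangle\,S(\mathcal D')|=o(\rho k).$$
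The same random seed is used for both inputs.

For constant $\rho$, it suffices that a perturbation with $\delta=1/k$ change a vanishing fraction of the output. Define
$$F(u)=L\log\frac N{N-u},\qquad G=\frac{\rho L}{1-\rho}.$$

**Theorem 5.2.** Suppose $k\gg N/\sqrt L$, that is, $\rho^2L\to\infty$.

1. The optimum satisfies $\log({\rm OPT}/\hat\sigma)=G+O(1+\rho\log L)$.
2. Aim-and-trim achieves $\log(A_{-S}/\hat\sigma)\ge F(k)-O(1+\rho\log L)$.
3. For every stable algorithm and every $\varepsilon>0$,
$$\Pr\big[A_{-S}\ge\hat\sigma\exp(F(k)+\varepsilon\rho^2L)\big]\to0 .$$

We have $G-F(k)\ge\rho^2L/2$ and $1+\rho\log L=o(\rho^2L)$. So stable algorithms obtain only a vanishing fraction of the optimum. For constant $\rho$, the quantities $e^G$ and $e^{F(k)}$ are the two powers of $n/k$ in the abstract.

Part 2 follows from Theorem 4.2. Parts 1 and 3 are proved in Appendix C. The proof of part 3 has three steps.

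1. Any set that beats $F(k)$ contains a *rigid core*, every part of which contributes more depth than trimming would give.
2. Cores can jump under small changes of the data. We nevertheless turn any stable algorithm into one that stably outputs a union of boundedly many nearly rigid cores.
3. Along a chain of perturbations, this union must keep absorbing new samples. Rigidity makes each new batch so improbable that the number of available batches cannot compensate.

The theorem covers polynomial algorithms of high degree.

**Proposition 5.3.** Let $f(\mathcal D)\in\mathbb R^n$ be a polynomial of degree $\Delta=o(\rho^3kL)$ with $\mathbb E\|f\|^2=O(k)$. Draw independent thresholds uniformly from $[1,2]$. Output the indices at which $f$ exceeds its threshold, keeping the first $k$ if there are more. This algorithm is stable.

*Proof.* The Hermite expansion gives $\mathbb E\|f-f'\|^2\le2\Delta\delta\,\mathbb E\|f\|^2$, where $f'=f(\mathcal D')$. Index $i$ is rounded differently with probability at most $|f_i-f_i'|\,\mathbf 1\{\max(f_i,f_i')\ge1\}$. Truncation at most doubles the symmetric difference. By Cauchy–Schwarz, its expected size is $O(k\sqrt{\Delta\delta})$. Take $1/(\rho kL)\ll\delta\ll\rho^2/\Delta$. ∎

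For constant $\rho$ the permitted degree is $o(\log\binom nk)$. Under the usual low-degree heuristic, this corresponds to nearly the cost of exhaustive search.

> **Takeaway:** Below $k\asymp N/\sqrt L$, MISS is solvable to within $1-o(1)$ in polynomial time. Above it, stable algorithms miss the optimum by an unbounded factor.

## 6 Discussion

**When does non-additivity matter?** The $k$ largest individual effects sum to about $\hat\sigma\mu$. Deleting those samples yields only $\hat\sigma\mu/(1+\mu)$, while the best set yields $\hat\sigma\sinh\mu$. An additive score therefore overstates the effect of its own choice and understates the worst case.

Both errors vanish when $\mu\to0$. Since $k=o(n)$, a non-vanishing load requires $d/n\to1$, so our separations concern models close to interpolation. The ratio $n/k$ may grow arbitrarily slowly.

**Limitations and future directions.** Our proofs use rotational invariance, and we do not treat an intercept, non-Gaussian designs or other losses. We do not determine the optimum at a fixed positive value of $k/n$. Aim-and-trim finds an influential set but does not certify that no better one exists.

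Theorem 5.2 restricts stable algorithms, not all polynomial-time algorithms. We also do not prove that aim-and-trim is itself stable. The matching statement is that a polynomial-time algorithm reaches an exponent that no stable algorithm can exceed.

## 7 Related work

**(Most) influential subset.** The one-pass method is due to Broderick et al. (2020), and its adaptive version to Kuschnig et al. (2021). Hu et al. (2024) and Huang et al. (2024) study their failure modes. Weiner et al. (2026) accelerate adaptive greedy by screening. Konrad and Kuschnig (2026) solve the problem exactly when the residualized covariate and response are held fixed. Their fractional programming method, like the formulation of Moitra and Rohatgi (2023), works with a candidate value of the target. Our aiming step shares that idea. Our trimming step is forward selection (Chen et al., 1989) in the mean-shift outlier model (She and Owen, 2011).

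**Theoretical understanding of MISS.** Moitra and Rohatgi (2023) give algorithms in fixed dimension and worst-case lower bounds. Freund and Hopkins (2023) and Rubinstein and Hopkins (2025) develop certificates. Azar et al. (2025) give probabilistic bounds for sub-Gaussian data.

**Average-case lower bounds.** The overlap gap method originates with Gamarnik and Sudan (2017). Gamarnik et al. (2020) applied it to low-degree polynomials through their stability. We borrow the ladder structure from Wein (2022), and the use of a reversible chain from Huang and Sellke (2025b). Thresholds that integrate over many scales, as $F$ does, are usually obtained from the branching overlap gap property, which was developed for Lipschitz algorithms (Huang and Sellke, 2025a). Rigid cores let us obtain such a threshold from a single chain.

The conditioning argument of Appendix B is standard in matrix–vector query bounds (Simchowitz et al., 2018). Second-moment methods for sparse approximation of a Gaussian vector appear in work on sparse regression codes (Venkataramanan et al., 2014).

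## 8 Conclusion

For Gaussian least squares we have determined how far the standard MISS heuristics are from optimal, given an algorithm that closes the gap, and computed the value of each additional pass. The algorithm remains optimal up to the budget at which stable algorithms lose every constant-factor guarantee.

## A Omitted details from Section 3

Auxiliary symbols are local to each proof. We write $M[T]$ for a principal submatrix, $P_V$ for the projection onto $V$, and $c,C$ for positive constants.

### A.1 Preparation work

The law of $(X,y)$ is invariant under rotations of $\mathbb R^n$. Hence $\mathcal E$ is a uniformly random subspace, and $(p,q)$ is a uniformly random orthonormal pair in it. We use four standard facts.

- **(F1)** For an $m\times l$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt m+\sqrt l+s$ and $s_{\min}\ge\sqrt m-\sqrt l-s$ on its singular values fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).
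- **(F2)** Let $M'$ be a uniformly random projection of rank $N'$ in dimension $n'\le n$. By (F1), on a fixed subspace of dimension $o(N')$ we have $\|M'v\|^2=(1+o(1))\frac{N'}{n'}\|v\|^2$ uniformly, w.h.p. For one vector and $N'\gg\log n$, the relative error is $O(\sqrt{\log n/N'})$ with probability at least $1-n^{-2}$.
- **(F3)** A function on $SO(m)$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $e^{-(m-2)s^2/24}$ (Meckes, 2019, Chapter 5).
- **(F4)** Let $\gamma_u$ be a sum of $u$ independent standard exponentials. The Chernoff bound gives $\Pr[\gamma_u\ge z]\le\exp(-(1-1/L)z+u\log L)$.

We also use $\binom nu\le e^{uL+k}$ for $u\le k$.

**Lemma A.1.** For a fixed set $U$ of size $u\le k$, the depth $D(U)$ is stochastically dominated by $\gamma_u/(N-u-1)$. W.h.p., all such sets satisfy
$$D(U)\le\frac{uL}{N-u}+O(\rho\log L).$$

*Proof.* The quantity $e^{-D(U)}$ is the area spanned by $p,q$ in the quotient $\mathcal E/M\mathbb R^U$. By invariance we may fix $p,q$ and take successive quotients by $u$ uniformly random directions. In dimension $m$, one such quotient multiplies the squared area by a ${\rm Beta}(\frac{m-2}2,1)$ variable. It therefore adds to the depth an independent exponential variable of rate $m-2\ge N-u-1$.

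For the second claim, apply (F4) with $z=uL+Ck\log L$ and take a union bound. ∎

**Lemma A.2.** Let $b$ be a unit combination of $p,q$ with deterministic coefficients. W.h.p. the following hold for all $|U|\le k$.

- (a) The unit vector $z\propto M_Ub$ has more than $k$ coordinates with $nz_i^2\ge2L-7\log L$.
- (b) The Gram–Schmidt orthonormalization $(\bar p,\bar q)$ of $(M_Up,M_Uq)$ has a coordinate with $-n\bar p_i\bar q_i\ge L-4\log L$.
- (c) Fewer than $k$ indices have $(M_U)_{ii}>(1+C/L)(N-|U|)/n$.
- (d) For every $i$, both $M_{ii}$ and $M_{ii}-p_i^2$ equal $(1+O(1/L))N/n$.

*Proof.* Fix $U$ and use invariance under rotations of the coordinates outside $U$. We may generate $z$, or $(\bar p,\bar q)$, by orthonormalizing a standard Gaussian vector $g$, or a pair $(g,g')$, on these coordinates. Their Gram matrix divided by $n$ is within $1/L$ of the identity, except with probability $e^{-cn/L^2}$. Note that $n/L^2\gg kL$.

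For (a), the event $g_i^2\ge2L-6\log L$ has probability at least $cL^2k/n$. For (b), put $h^2=L-3\log L$. The event that both $g_i$ and $-g_i'$ lie in $[h,h+1]$ also has probability at least $cL^2k/n$. In either case, more than $k$ indices qualify except with probability $e^{-c'kL^2}$. Orthonormalization changes the thresholds by $O(1)$. A union bound over $U$ proves (a) and (b).

For (c), fix a set $T$ of size $k$ disjoint from $U$. The quantity $(\sum_{i\in T}(M_U)_{ii})^{1/2}$ is a $1$-Lipschitz function of the rotation. Its mean is at most $\sqrt{k(N-|U|)/(n-|U|)}$. Apply (F3) with $s=C\sqrt{kL/n}$ and take a union bound over $U$ and $T$. The relative error is $O(\sqrt{L/N}+k/n)=O(1/L)$.

Part (d) follows from (F2), the bound $\max_ip_i^2=O(\log n/n)$, and $N\ge(\log n)^3$. ∎

### A.2 Proof of Theorem 3.1

The influence estimate of sample $i$ is $-\hat\sigma p_iq_i$. Its individual effect is $-\hat\sigma p_iq_i/(M_{ii}-p_i^2)$. By Lemma A.2(d), both algorithms rank samples by scores of the form $-np_iq_i(1+O(1/L))$.

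Generate $p,q$ from independent standard Gaussian vectors $g,g'$. Then $np_iq_i=g_ig_i'+o(1)$ uniformly in $i$, and $\Pr[-g_ig_i'\ge s]\asymp e^{-s}/\sqrt s$ for large $s$. Hence
$$T=\{i:-np_iq_i\ge L-\tfrac34\log L\}$$
has size $O(kL^{1/4})=o(N)$. Moreover, more than $k$ indices have $-np_iq_i\ge L-\frac23\log L$. So both algorithms return a $k$-subset $S$ of $T$.

By (F4) and a union bound, the sum of $p_i^2+q_i^2$ over any $k$ indices is at most $(2+o(1))kL/n$. Let $Q$ be the $k\times2$ matrix with rows $(p_i,q_i)$ for $i\in S$. Then $Q^\top Q$ has trace at most $(2+o(1))kL/n$ and off-diagonal entry at most $-(1-o(1))kL/n$. Positive semidefiniteness forces
$$Q^\top Q=\frac{kL}n\left[\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+o(1)\right].$$

Given $p,q$, the matrix $M'=M-pp^\top-qq^\top$ is a uniformly random projection of rank $N-2$ on $\{p,q\}^\perp$. Since $\sum_{i\in T}(p_i^2+q_i^2)=o(1)$, (F2) gives $M'[T]=\frac Nn(I+o(1))$ in operator norm. The same then holds for $M'[S]$.

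We have $W_S=I-Q^\top(QQ^\top+M'[S])^{-1}Q$, so the Woodbury identity gives
$$W_S^{-1}=I+Q^\top M'[S]^{-1}Q=I+\mu\left[\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+o(1)\right].$$
Finally, $A_{-S}/\hat\sigma=-(W_S^{-1})_{12}/(W_S^{-1})_{22}=(1+o(1))\mu/(1+\mu)$. ∎

### A.3 Proof of Theorem 3.2

Suppose $U$ has been deleted before step $j$ and sample $i$ is deleted at step $j$. Let $\hat\sigma_j$ be the value of $\hat\sigma$ for the data without $U$. With $\bar p,\bar q$ as in Lemma A.2(b), put
$$\xi_j=\frac{\bar p_i}{\sqrt{(M_U)_{ii}}},\qquad\eta_j=-\frac{\bar q_i}{\sqrt{(M_U)_{ii}}}.$$
The deletion changes the Gram matrix of $(\bar p,\bar q)$ from $I$ to $I-(\xi_j,-\eta_j)^\top(\xi_j,-\eta_j)$. So the target increases by $\hat\sigma_j\iota_j$ and the depth by $d_j$, where
$$\iota_j=\frac{\xi_j\eta_j}{1-\xi_j^2},\qquad d_j=-\tfrac12\log(1-\xi_j^2-\eta_j^2),\qquad\frac{\hat\sigma_{j+1}}{\hat\sigma_j}=\frac{\sqrt{1-\xi_j^2-\eta_j^2}}{1-\xi_j^2}.$$

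Apply Lemma A.2(b) and (d), together with $(M_U)_{ii}\le M_{ii}$, to the sample with the largest influence estimate. This shows $\iota_j\ge(1-o(1))\mu/k$ uniformly in $j$. Proposition 2.1 gives $\iota_j\le\sinh d_j$, so $d_j\ge(1-o(1))\mu/k$ as well.

On the other hand, $\sum_jd_j=D(S)\le(1+o(1))\mu$ by Lemma A.1. It follows that $\max_jd_j=o(1)$, and that $\sum_jd_j$ and $\sum_j\iota_j$ both equal $(1+o(1))\mu$. Consequently
$$\sum_j(\xi_j-\eta_j)^2=(2+o(1))\sum_jd_j-(2+o(1))\sum_j\iota_j=o(\mu).$$
By Cauchy–Schwarz, $\sum_j|\xi_j^2-\eta_j^2|=o(\mu)$. Since $\log(\hat\sigma_{j+1}/\hat\sigma_j)=\frac12(\xi_j^2-\eta_j^2)+O(d_j^2)$, we have $\hat\sigma_j=(1+o(1))\hat\sigma$ uniformly. Thus $A_{-S}=\sum_j\hat\sigma_j\iota_j=(1+o(1))\hat\sigma\mu$. ∎

## B Omitted details from Section 4

### B.1 Preparation work

Let $\mathcal K_0={\rm span}(p,q)$. Let $V_j$ be the span of the $j$-th round of queries, and put $\mathcal K_j=\mathcal K_{j-1}+V_j+MV_j$. Since $M^2=M$, each $\mathcal K_j$ is $M$-invariant, and the action of $M$ on it is known after round $j$. We may therefore assume $V_j\perp\mathcal K_{j-1}$. Put $H_0=\mathcal K_0$ and $H_j=\mathcal K_j\ominus(\mathcal K_{j-1}+V_j)$. All these spaces have dimension $o(N)$.

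A rotation that fixes $\mathcal K_j$ pointwise preserves the law of the data and the transcript through round $j$. A rotation that fixes $\mathcal K_{j-1}+V_j$ pointwise preserves the transcript up to the answers of round $j$. This gives two properties.

- **(C1)** Given the transcript through round $j$, the restriction of $M$ to $\mathcal K_j^\perp$ is a uniformly random projection of rank $N-o(N)$.
- **(C2)** Given the transcript before the answers of round $j$, the space $H_j$ is uniformly distributed in $(\mathcal K_{j-1}+V_j)^\perp$.

The same holds if only $b$ is revealed initially and $\mathcal K_0={\rm span}(b)$.

### B.2 Proof of Theorem 4.5: achievability

In each pass, let $U$ be the set deleted so far and let $z$ be the unit vector along $M_Ub$. Delete the set $B$ of the $\lfloor k/R\rfloor$ indices with largest $|z_i|$. Unless this is the last pass, query their coordinate vectors. The resulting set is a function of $(M,b)$.

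Let $z_B$ be the restriction of $z$ to $B$. By Lemma A.2(a), $\|z_B\|^2\ge(2-o(1))kL/(Rn)$. The matrix $M'=M_U-zz^\top$ is the restriction of $M$ to $({\rm span}(b)+\mathbb R^U+M\mathbb R^U)^\perp$. So (C1) and (F2) give $\|M'z_B\|^2\le(1+o(1))\frac Nn\|z_B\|^2$.

Projecting out only the vector $M_Uz_B$ shows that
$$\frac{\|M_{U\cup B}b\|^2}{\|M_Ub\|^2}\le1-\frac{\|z_B\|^4}{\|z_B\|^4+\|M'z_B\|^2}\le\frac{1+o(1)}{1+2\mu/R}.$$
Apply Lemma 4.1 with $D=\frac R2\log(1+2\mu/R)-\varepsilon_n$, where $\varepsilon_n\to0$ slowly enough. ∎

### B.3 Proof of Theorem 4.5: impossibility

After the algorithm outputs $S$, append a round $R$ that queries $\mathbb R^S$. For $0\le j<R$, let $Y_j$ be the projection of $\mathbb R^S$ onto $(\mathcal K_{j-1}+V_j)^\perp$, with $Y_0=\mathbb R^S$. Let $\tau_j$ be the norm of $P_{H_j}$ restricted to $Y_j$.

**Step 1: the passes share one budget.** We claim that
$$\frac nN\sum_{j<R}\tau_j^2\le2\mu+o(1).\tag{1}$$
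By (C2), we may realize $H_j$ as the column span of a fresh Gaussian matrix $\Gamma_j$ with $o(N)$ columns. Its smallest singular value is $(1-o(1))\sqrt n$.

First take $S$ deterministic. Then $Y_j$ is determined before $\Gamma_j$ is drawn. By (F1), the norm of $\Gamma_j^\top$ on $Y_j$ is at most $o(\sqrt N)+\sqrt{2\xi_j}$, where $\xi_j$ is conditionally dominated by a standard exponential. By (F4) and a union bound, $\sum_j\xi_j\le(1+o(1))kL$ for all sets $S$ simultaneously. This proves (1). In particular $\tau_j=o(1)$, since $N\asymp kL=o(n)$.

**Step 2: triangular inequalities.** Take any unit vector $w\in\mathcal K_0$ and any $\beta\in\mathbb R^S$. By (C1) and (F2), there is $\nu=(1-o(1))\sqrt{N/n}$ with $\|Mv\|\ge\nu\|v\|$ on every $V_j$. Put
$$m_0=1,\qquad m_j=\nu\|P_{V_j}\beta\|\quad(1\le j\le R),\qquad s_j^2=\sum_{l>j}m_l^2 .$$

The spaces $\mathcal K_0,MV_1,\dots,MV_R$ are mutually orthogonal subspaces of $\mathcal E$. Let $e_0,\dots,e_R$ be the norms of the components of $w-M\beta$ in them. We have $MV_j\subset V_j\oplus H_j$, and $P_{MV_j}v=Mv$ for $v\in V_j$. Hence $e_j\ge m_j-\|P_{H_j}\beta\|$. This also holds for $j=0$.

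Let $\beta_j$ be the projection of $\beta$ onto $(\mathcal K_{j-1}+V_j)^\perp$, with $\beta_0=\beta$. Then $\beta_R=0$, and for $j<R$,
$$\|P_{H_j}\beta\|\le\tau_j\|\beta_j\|,\qquad\|\beta_j\|^2=\|P_{H_j}\beta\|^2+\|P_{V_{j+1}}\beta\|^2+\|\beta_{j+1}\|^2 .$$
So $\|\beta_j\|\le(1+o(1))s_j/\nu$. By (1), there are $t_j\ge0$, with $t_R=0$, such that
$$e_j\ge m_j-t_js_j\quad(0\le j\le R),\qquad\sum_jt_j^2\le2\mu+o(1).\tag{2}$$

**Step 3: a dual certificate.** For $j<l$ put $t_{jl}=t_jm_l/s_j$, or $0$ if $s_j=0$. Then $t_js_j=\sum_{l>j}t_{jl}m_l$ and $\sum_{l>j}t_{jl}^2\le t_j^2$. Define $z_0=1$ and $z_l=\sum_{j<l}t_{jl}z_j\ge0$. Multiplying (2) by $z_j$ and summing gives $\sum_jz_je_j\ge1$.

Cauchy–Schwarz gives $z_l^2\le(\sum_{j<l}t_{jl}^2)\sum_{j<l}z_j^2$. By induction and the AM–GM inequality,
$$\sum_{l=0}^Rz_l^2\le\prod_{l=1}^R\Big(1+\sum_{j<l}t_{jl}^2\Big)\le\Big(1+\frac{2\mu+o(1)}R\Big)^R .$$
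Therefore $\|w-M\beta\|^2\ge\sum_je_j^2\ge(1+2\mu/R)^{-R}-o(1)$. The minimum of the left side over $w$ and $\beta$ is $\lambda_{\min}(W_S)$. Proposition 2.1 finishes the proof. ∎

## C Omitted details from Section 5

### C.1 Preparation work

Throughout this appendix $\rho^2L\to\infty$. Put $\Lambda=\rho kL$. Then
$$1/\rho=o(\sqrt L),\qquad N+k\log L=o(\Lambda),\qquad NL=o(n).$$

### C.2 Proof of Theorem 5.2, part 1

The upper bound follows from Lemma A.1 and Proposition 2.1. For the lower bound, let $\zeta=\exp(-G+C_1(1+\rho\log L))$ for a large constant $C_1$. By Lemma 4.1, it suffices to show
$$\min_{|S|\le k}\|M_Sb\|=O(\zeta)\quad\text{w.h.p.}\tag{3}$$
The law of $(M,b)$ does not depend on the aiming parameter. Given $b$, represent $\mathcal E\ominus b$ as the row space of a standard Gaussian map $\Gamma:b^\perp\to\mathbb R^{N-1}$. We seek a sparse vector that correlates with $b$ and nearly lies in the kernel of $\Gamma$.

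**Step 1: a mean vector.** W.h.p. there are $v\in\mathbb R^n$, $I\subset[n]$ and $\pi>0$, depending only on $b$, such that:

- $v_ib_i\ge0$ for all $i$, and $|I^c|\le k/L$;
- $|v_i|\le\pi$ on $I$, and $\sum_{i\in I}|v_i|=k(1-3/L)$;
- $\log(1/\pi)\ge L-O(1/\rho+\log L)$;
- $\langle b,v\rangle\ge c\sqrt{kN/n}$, and $\|P_{b^\perp}v\|^2\le\zeta^2k$.

If $\rho\le1/10$, take $I=[n]$. Let $|v_i|$ have a common value $\pi$ on $\{i:|b_i|\ge(\rho n)^{-1/2}\}$ and vanish elsewhere. This set has size $ne^{-O(1/\rho)}$. Also $\|v\|^2\le\pi k\le\zeta^2k$, because $G\le L/9$.

If $\rho>1/10$, take $I=\{i:|b_i|\le L/\sqrt n\}$ and let $v$ be the required multiple of $b$. Here $\mathbb E|I^c|\le2ne^{-L^2/2}=o(k/L)$ and $\sum_{i\in I}|b_i|\asymp\sqrt n$. So $\langle b,v\rangle\asymp k/\sqrt n$, and we may take $\pi=O(kL/n)$.

We also assume $\|b\|_\infty=O(\sqrt{\log n/n})$, which holds w.h.p.

**Step 2: a random sparse vector.** Off $I$, set $\beta_i=v_i$. On $I$, set $\beta_i={\rm sgn}(v_i)\xi_i\chi_i$, where $\xi_i\sim{\rm Bernoulli}(|v_i|)$ and $\chi_i\sim{\rm Unif}[\frac12,\frac32]$ are all independent. Then $\mathbb E\beta=v$. Put $u=P_{b^\perp}(\beta-v)$. Call $\beta$ *typical* if
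$$k(1-4/L)\le\sum_i\xi_i\le k(1-2/L),\qquad|\langle b,\beta-v\rangle|\le\min\big(1,\tfrac12\langle b,v\rangle\big).$$

The variance of $\langle b,\beta\rangle$ is at most $2\min(\pi,\|b\|_\infty\langle b,v\rangle)$. By Chebyshev's inequality, $\beta$ is typical with probability $1-o(1)$. A typical $\beta$ has at most $k$ nonzero entries, and satisfies $k/6\le\|u\|^2\le3k$ and $\|u\|_\infty\le3$.

**Step 3: overlaps.** Fix a typical $\beta$. Let $\beta'$ be an independent draw, and let $\psi$ be the cosine of the angle between $u$ and $u'$. Put $k_1=\lceil k(1-5/L)\rceil$. We claim that, for $0\le r\le1$ and $0<\tau\le1/L$,
$$\Pr[\beta'\text{ typical},\ |\psi|\ge r]\le2e^{-ckLr^2},\tag{4}$$
$$\Pr[\beta'\text{ typical},\ 1-\psi^2\le\tau^2]\le\tau^{k_1-2}e^{-kL+O(N+k\log L)}.\tag{5}$$

For (4), note that $\langle u,u'\rangle=\sum_iu_i(\beta_i'-v_i)$. The terms are independent, centered and bounded, with total variance at most $6\pi k$. Bennett's inequality bounds the probability of a deviation $rk/6$ by $2\exp(-c\pi k\,h(cr/\pi))$, where $h(z)=(1+z)\log(1+z)-z$. Now use $h(rz)\ge r^2h(z)$ and $\log(1/\pi)\ge L/2$.

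For (5), the event places $\beta'$ within $\tau\sqrt{3k}$ of a point $v+au+a'b$ with $\frac15\le|a|\le5$ and $|a'|\le1$. Discretizing $(a,a')$ gives $O(\tau^{-2})$ points $w$, one of which is within $C\tau\sqrt k$ of $\beta'$. For that point, all but $k/L$ coordinates satisfy $|\beta_i'-w_i|\le C\tau\sqrt L$.

At least $k_1$ of these coordinates have $\xi_i=1$. There $|w_i|\ge\frac1{10}-o(1)$, so closeness forces $\xi_i'=1$ and has probability at most $2C\pi\tau\sqrt L$. The probability in (5) is thus at most $O(\tau^{-2})\,2^k(2C\pi\tau\sqrt L)^{k_1}$, as claimed.

**Step 4: the second moment.** Let $\hat u=u/\|u\|$. Define the function of $\Gamma$
$$Z=(1+\zeta^{-2})^{(N-1)/2}\ \mathbb E_\beta\Big[\mathbf 1\{\beta\text{ typical}\}\,e^{-\|\Gamma\hat u\|^2/(2\zeta^2)}\Big].$$
Gaussian integration gives $\mathbb EZ=1-o(1)$ and
$$\mathbb EZ^2=\mathbb E_{\beta,\beta'}\Big[\mathbf 1\{\text{both typical}\}\Big(1-\frac{\psi^2}{(1+\zeta^2)^2}\Big)^{-(N-1)/2}\Big].$$
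The base of the power is at least $\max(1-\psi^2,\zeta^2/2)$.

Where $1-\psi^2>L^{-2}$, the integrand is at most $\exp(2N\psi^2\log L)$. Since $N\log L=o(kL)$, (4) bounds this contribution by $1+o(1)$.

Split the remaining region at the values $1-\psi^2=\tau^2$, for $\tau=2^{-j}/L\ge\zeta$. On the piece with upper endpoint $\tau^2$, the integrand is at most $(8/\tau^2)^{N/2}$. By (5), these pieces contribute at most
$$\zeta^{-(N-k_1+2)}e^{-kL+O(N+k\log L)}\le\exp\big((C-(1-\rho_0)C_1)(N+k\log L)\big).$$
Here we used $(N-k)G=kL$ and $(k-k_1+2)G=O(k)$. For large $C_1$ the bound is $o(1)$. Hence $Z\to1$ in probability.

**Step 5: conclusion.** The part of $Z$ coming from $\|\Gamma\hat u\|^2>2\zeta^2N$ has mean at most $\Pr[\chi^2_{N-1}>2N]=o(1)$. So w.h.p. some typical $\beta$ has $\|\Gamma u\|=O(\zeta\sqrt{kN})$. Also $\|\Gamma P_{b^\perp}v\|=O(\zeta\sqrt{kN})$ w.h.p., and the nonzero singular values of $\Gamma$ exceed $\sqrt n/2$. For $S={\rm supp}(\beta)$,
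$$\|M_Sb\|\le\Big\|b-\frac{M\beta}{\langle b,\beta\rangle}\Big\|=\frac{\|P_{\mathcal E\ominus b}\,\beta\|}{\langle b,\beta\rangle}\le\frac{O(\zeta\sqrt{kN/n})}{\langle b,v\rangle/2}=O(\zeta).$$
This proves (3). ∎

### C.3 Proof of Theorem 5.2, part 3

We may assume $\varepsilon\le1$. Suppose the claim fails along a subsequence. By Markov's inequality we can fix the seed. With Proposition 2.1, this gives a deterministic algorithm, a constant $\pi_0>0$ and an integer $1\le s=o(\rho k)$ such that
$$\Pr[D(S)\ge F(k)+\varepsilon\rho^2L]\ge\pi_0,\qquad\Pr\big[|S(\mathcal D)\triangle S(\mathcal D')|>s\big]\to0.\tag{6}$$
Put $\vartheta=\varepsilon(1-\rho_0)\rho/2$, and define the constants
$$c_0=\tfrac12\sqrt{\varepsilon(1-\rho_0)},\quad c_1=\tfrac12c_0(1-\rho_0),\quad\kappa=\min\Big\{\frac{\varepsilon(1-\rho_0)^2}{24},\frac{c_1}4\Big\},\quad J=\Big\lceil\frac{16}{\kappa\pi_0^2}\Big\rceil .$$

#### Step 1: rigid cores

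Call $U$ *rigid* for a dataset if $c_0k\le|U|\le k$ and
$$D(U)-D(U')\ge(1+\vartheta)\big(F(|U|)-F(|U'|)\big)\qquad\text{for all }U'\subset U .$$

**Lemma C.1.** W.h.p., every set $S$ with $|S|\le k$ and $D(S)\ge F(k)+\varepsilon\rho^2L$ contains a rigid set. A fixed set is rigid with probability at most $e^{-(2c_1-o(1))kL}$.

*Proof.* Let $U\subset S$ maximize $D(U)-(1+\vartheta)F(|U|)$. Maximality gives the required inequalities. The maximum is at least $\varepsilon\rho^2L/2$, because $\vartheta F(k)\le\varepsilon\rho^2L/2$. Lemma A.1 and $F(u)\ge uL/N$ give
$$D(U)-F(|U|)\le\frac{|U|^2L}{(1-\rho_0)N^2}+o(\rho^2L).$$
Hence $|U|\ge c_0k$.

A rigid set has $D(U)\ge|U|L/N$. The second claim therefore follows from Lemma A.1 and (F4). ∎

The next lemma shows that rigidity costs more than $L$ per new sample, whatever is known about the old samples.

**Lemma C.2.** Fix a dataset and a set $K$ with $\|M[K]\|\le\frac12$. Apply a uniformly random rotation to the coordinates outside $K$. If $|U\setminus K|=l\le2\kappa k$, then $U$ is rigid for the rotated dataset with probability at most
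$$\exp\big(-(1+\vartheta/2)\,lL+o(\Lambda)\big).$$

*Proof.* Assume $l\ge1$ and put $u=|U|\le k$. Rotating the data is equivalent to replacing $M\mathbb R^{U\setminus K}$ by the span of $l$ independent Gaussian vectors in $\mathcal E$. Their covariance is $MP_{\mathbb R^{K^c}}M$, whose eigenvalues on $\mathcal E$ lie in $[\frac12,1]$.

Change the inner product on $\mathcal E$ so that these vectors become standard. This multiplies areas in every quotient by a factor in $[1,2]$. As in Lemma A.1, $D(U)-D(U\cap K)$ is therefore stochastically dominated by $\log2+\gamma_l/(N-u-1)$.

Rigidity requires this difference to be at least $(1+\vartheta)lL/(N-u+l)$. By the choice of $\kappa$,
$$\frac{N-u-1}{N-u+l}\ge1-\frac{3\kappa\rho}{1-\rho_0}\ge1-\frac\vartheta4 .$$
So rigidity requires $\gamma_l\ge(1+\vartheta/2)lL-N$. Apply (F4). ∎

#### Step 2: selecting cores stably

Let $\mathcal P$ be the Markov operator of a $\delta$-perturbation. It is self-adjoint and positive semidefinite.

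For a given $S$, the number of sets $U$ with $|U\setminus S|\le Js$ is at most $e^{JsL+O(k)}=e^{o(\Lambda)}$. Choose $\eta=o(\Lambda)$ so that this number is $o(e^\eta)$. Let $\mathbf 1_U(\mathcal D)$ indicate that $U$ is rigid for $\mathcal D$. For $0\le\ell\le J$, define
$$\mathcal R_\ell(\mathcal D)=\{U:((I+\mathcal P)^\ell\mathbf 1_U)(\mathcal D)\ge e^{-\ell\eta}\},$$
$$\mathcal C_\ell(\mathcal D)=\{U\in\mathcal R_\ell(\mathcal D):|U\setminus S(\mathcal D)|\le\ell s\}.$$
Both families increase with $\ell$, and $\mathcal R_0$ consists of the rigid sets. All their members have size in $[c_0k,k]$. Let $Y_\ell(\mathcal D)$ be a largest union of at most $2^\ell$ members of $\mathcal C_\ell(\mathcal D)$. Then $|Y_\ell|\le k+2^JJs\le2k$.

**Lemma C.3.** For some $\ell<J$, with probability at least $\pi_0^2/2$, the sets $Y_\ell(\mathcal D)$ and $Y_\ell(\mathcal D')$ are both nonempty and differ in at most $\kappa k$ elements.

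*Proof.* If $U\notin\mathcal R_{\ell+1}(\mathcal D)$, Markov's inequality gives
$$\Pr[U\in\mathcal R_\ell(\mathcal D')\mid\mathcal D]\le e^{\ell\eta}\,(\mathcal P(I+\mathcal P)^\ell\mathbf 1_U)(\mathcal D)\le e^{-\eta}.$$
Take a union bound over the sets with $|U\setminus S(\mathcal D)|\le Js$, and use (6). W.h.p., $\mathcal C_\ell(\mathcal D')\subset\mathcal C_{\ell+1}(\mathcal D)$ for every $\ell<J$.

On this event, $Y_\ell(\mathcal D)\cup Y_\ell(\mathcal D')$ is a union of at most $2^{\ell+1}$ members of $\mathcal C_{\ell+1}(\mathcal D)$. Hence
$$|Y_\ell(\mathcal D')\setminus Y_\ell(\mathcal D)|\le|Y_{\ell+1}(\mathcal D)|-|Y_\ell(\mathcal D)| .$$
The right sides sum to at most $2k$. Since $(\mathcal D,\mathcal D')$ is exchangeable, some $\ell$ has $\mathbb E|Y_\ell(\mathcal D)\triangle Y_\ell(\mathcal D')|\le4k/J+o(k)$. For this $\ell$, the difference exceeds $\kappa k$ with probability at most $\pi_0^2/4+o(1)$.

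By (6) and Lemma C.1, $Y_\ell(\mathcal D)$ is nonempty with probability at least $\pi_0-o(1)$. Since $\mathcal P$ is positive semidefinite and fixes constants, both sets are nonempty with probability at least $\pi_0^2-o(1)$. ∎

Fix this $\ell$, and write $Y=Y_\ell$ and $\mathcal R=\mathcal R_\ell$.

#### Step 3: long ladders are unlikely

Let $m=\lceil8/(\vartheta\kappa)\rceil=O(1/\rho)$. Choose an even integer $\tau=O(1/\delta)$ with $(1-\delta)^\tau\le\kappa$, and put $T=m\tau$. By Definition 5.1, $T=o(kL)$. Let $\mathcal D_0,\dots,\mathcal D_T$ be the stationary chain of successive $\delta$-perturbations.

A *ladder* consists of times $t_1,\dots,t_m\le T$ and sets $K_0\subset\dots\subset K_m$ such that:

- $|K_0|\le2k$;
- $K_j$ is the union of $K_{j-1}$ and at most $2^\ell$ members of $\mathcal R(\mathcal D_{t_j})$;
- $l_j=|K_j\setminus K_{j-1}|$ lies in $[\kappa k,2\kappa k]$.

**Lemma C.4.** A ladder exists with probability at most $e^{-kL}$.

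*Proof.* Fix the sizes $l_j$. The sets $K_j$ can be chosen in at most $\exp(2kL+L\sum_jl_j+O(mk))$ ways. Each member is a subset of $K_m$ of size at most $k$, and $|K_m|=O(k/\rho)$. So each member has $e^{O(k\log L)}$ choices. Including the times, the number of candidate ladders is at most
$$\exp\Big(2kL+L\sum_jl_j+m\cdot o(\Lambda)\Big).\tag{7}$$

Fix a candidate and list its members in order. For each member $U$, bound the indicator of $U\in\mathcal R(\mathcal D_{t_j})$ by $e^{\ell\eta}((I+\mathcal P)^\ell\mathbf 1_U)(\mathcal D_{t_j})$, and expand the product. Up to a factor $e^{m\cdot o(\Lambda)}$, the candidate's probability is then at most the largest probability of the following form: every member is rigid for its own dataset, obtained from $\mathcal D_{t_j}$ by at most $\ell$ further independent perturbation steps. These datasets are jointly invariant under a common rotation of $\mathbb R^n$.

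For each member $U$, let $K$ be the union of $K_0$ and all earlier members. Add the requirement that $\|M[K]\|\le\frac12$ in the dataset of $U$. Since $|K|=O(N)=o(n)$, (F1) shows that this fails with probability at most $e^{-cn}$.

Rotating the coordinates outside $K$ changes neither this requirement nor any requirement for an earlier member. We may therefore apply Lemma C.2 to the last member, then to the previous one, and so on. The sets $U\setminus K$ have size at most $2\kappa k$ and partition $K_m\setminus K_0$. So the candidate occurs with probability at most
$$e^{m\cdot o(\Lambda)}\Big[\exp\Big(-(1+\vartheta/2)L\sum_jl_j\Big)+e^{-cn}\Big].$$

Multiply by (7) and sum over the at most $k^m$ choices of sizes. We have $m\Lambda=O(kL)$ and $\frac\vartheta2L\sum_jl_j\ge4kL$, so the first term contributes at most $e^{-(2-o(1))kL}$. The second contributes at most $e^{O(NL)-cn}$. Their sum is at most $e^{-kL}$. ∎

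#### Step 4: the algorithm builds a ladder

Let $\mathcal A$ be the event that all $T$ consecutive pairs in the chain satisfy the conclusion of Lemma C.3. Restricting the transition kernel to such pairs gives a self-adjoint operator $\mathcal Q$. Since $T$ is even, Jensen's inequality for its spectral measure gives
$$\Pr[\mathcal A]=\langle1,\mathcal Q^T1\rangle\ge\langle1,\mathcal Q1\rangle^T\ge(\pi_0^2/2)^T=e^{-o(kL)}.\tag{8}$$

Start with $K=Y(\mathcal D_0)$ and follow the chain. Whenever $|Y(\mathcal D_t)\setminus K|\ge\kappa k$, replace $K$ by $K\cup Y(\mathcal D_t)$. Stop after $m$ updates. We always have $|K|\le2k(m+1)$. On $\mathcal A$, each update adds between $\kappa k$ and $2\kappa k$ elements, so $m$ updates form a ladder. It remains to show that the updates occur.

Fix a time $t$, and let $K$ be the set held at that time. Let $\mathcal N$ be the family of sets $U$ with $|U|\le k$ and $|U\setminus K|<\kappa k$. Then $|\mathcal N|\le e^{(\kappa+o(1))kL}$. For each fixed $U$, Markov's inequality and Lemma C.1 give $\Pr[U\in\mathcal R(\mathcal D_{t+\tau})]\le e^{-c_1kL}$.

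Gaussian hypercontractivity states that $\mathbb E[f(\mathcal D)g(\mathcal D'')]\le\|f\|_{1+\kappa}\|g\|_{1+\kappa}$ when the two datasets have correlation in $[0,\kappa]$ (O'Donnell, 2014, Chapter 11). Apply it to $f=\Pr[U\in\mathcal N\mid\mathcal D_t]$ and $g=\mathbf 1\{U\in\mathcal R(\mathcal D_{t+\tau})\}$, using the Markov property. Then sum over the $e^{(1+o(1))kL}$ sets $U$ by Hölder's inequality:
$$\begin{aligned}\Pr[\mathcal N\cap\mathcal R(\mathcal D_{t+\tau})\ne\varnothing]&\le\sum_U\big(\Pr[U\in\mathcal N]\,e^{-c_1kL}\big)^{1/(1+\kappa)}\\&\le\exp\Big(\frac{2\kappa-c_1+o(1)}{1+\kappa}\,kL\Big)\le e^{-c_1kL/4}.\end{aligned}$$

Suppose $\mathcal A$ holds and these intersections are empty for $t=0,\tau,\dots,(m-1)\tau$. Each $Y(\mathcal D_{t+\tau})$ is nonempty, so it contains a member of $\mathcal R(\mathcal D_{t+\tau})$. That member has at least $\kappa k$ elements outside the set $K$ held at time $t$. Hence every interval $(t,t+\tau]$ contains an update until $m$ updates have occurred, and a ladder exists.

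By Lemma C.4,
$$\Pr[\mathcal A]\le e^{-kL}+m\,e^{-c_1kL/4},$$
which contradicts (8). ∎
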